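# Corner Sensitivity: The Error of Differentially Private Prepared Statements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PrivateSQL answers many queries from one private view by moving their filters out of the view. A filter inside a counting subquery cannot be moved in this way. We ask how accurately any mechanism can answer such a query for all settings of its filter constants.

We study statements that add over disjoint databases and whose $p$ parameters are range endpoints in an ordered domain of size $T$. For every such statement, schema and foreign-key policy, a quantity we call *corner sensitivity* determines the optimal $(\epsilon,\delta)$-private error on large enough domains and databases, up to a factor $O(\log^p T\sqrt{\log(1/\delta)})$.

We evaluate it for the statement that counts households with at least $c$ members in a $d$-dimensional box. Suppose households have at most $k$ members, $d\ge2$ is fixed, $c<k/2$, $k$ is large, and $T\ge(dk)^2$. The optimal error is then $\Theta(k^{d/2}c^{(d-1)/2}\log^{2d}T/\epsilon)$, apart from a factor $\sqrt{\log(1/\delta)}$, although each query has sensitivity one. This rate is the same whether persons or households are protected. Under pure differential privacy, on databases of sufficiently large polynomial size, the two policies differ by a factor $\sqrt k$ up to logarithms.

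## 1. INTRODUCTION

A private database system must answer many queries under one privacy budget. PrivateSQL, due to Kotsogiannis et al. [13], does so by grouping queries that differ only in their filters and releasing one synopsis per group. It also lets the data owner choose the protected entity, such as a person or a household.

Consider the following prepared statement, in which each `?` is a parameter.

```sql
SELECT COUNT(*) FROM Household H
WHERE c <= (SELECT COUNT(*) FROM Person P
            WHERE P.hid = H.hid
              AND P.age BETWEEN ? AND ?
              AND P.income BETWEEN ? AND ?)
```

It raises three questions.

First, the inner count depends on the filter, so the filter cannot be applied after the aggregation. The view selection of [13] then needs a view for each parameter setting, and the budget is divided among these views. Is there a single synopsis that serves all settings?

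Second, counting *persons* in all boxes requires only polylogarithmic error. How much more does the subquery cost, and how does that cost depend on household size?

Third, each setting has sensitivity one under both the Person and Household policies. Does the weaker policy buy any accuracy?

Our contributions are the following.

- We define corner sensitivity and show that it characterizes the optimal $(\epsilon,\delta)$-private error, up to logarithms, of every additive statement whose parameters are range endpoints (Theorem 4.1). The lower bound applies to all mechanisms. The upper bound is attained in polynomial time when the number of parameters is fixed.
- For statements that count households, we give a pure differentially private mechanism. Under the Person policy it matches the $(\epsilon,\delta)$ rate up to logarithms of the domain and database sizes (Theorem 6.1). We do not claim that this mechanism is efficient.
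- For the statement above with $d$ attributes, we obtain the rates in Table 1 (Theorem 7.1). Already for $c=1$ and $d=3$, every mechanism has error superlinear in the household size.

**Table 1:** Optimal error times $\epsilon$, with $V=k^dc^{d-1}$ and $d\ge2$, under the assumptions of Theorem 7.1. The number $n$ of households is sufficiently large.

| | Person | Household | Factors omitted |
|---|---|---|---|
| $(\epsilon,\delta)$-DP | $\sqrt V\log^{2d}T$ | $\sqrt V\log^{2d}T$ | $O(\sqrt{\log(1/\delta)})$ |
| $\epsilon$-DP | $\sqrt V$ | $\sqrt{kV}$ | $\mathrm{polylog}(nT)$ |

## 2. OVERVIEW

**Differences in parameter space:** The answers to a statement form a $p$-dimensional array. One person may change most of its entries. If we take a difference along every axis, only the corners of the changed region remain. We add noise to these differences and recover answers by summation.

**Corners move independently:** A statement sees only the order of the stored values. We can therefore slide the values of a database without changing its structure. Under random sliding, corners defined by different sets of values give uncorrelated signals. A union of many such copies forces error at least the Euclidean norm of the corners.

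**Pure privacy depends on the number of possible changes:** We calibrate pure differential privacy to the Gaussian width of the changes reachable in $t$ steps. A new household can be chosen in $T^{\Theta(k)}$ ways. A new person can be chosen in only $nT^{O(1)}$ ways. This difference produces the factor $\sqrt k$.

## 3. NOTATION AND PRIVACY MODEL

**Databases:** Fix a schema with foreign keys. Some non-key attributes are *ordered* and hold positive integers, called the *values* of an instance. The other non-key attributes have fixed finite domains. For a strictly increasing map $\pi$ on the values of $D$, let $\pi D$ be the relabeled instance. Let $D\sqcup D'$ be the union of two instances after their keys are renamed apart.

We fix a class $\mathcal C$ of instances closed under both operations. Examples are the class of all instances and the class satisfying given frequency bounds on foreign keys. Let $\mathcal C_T$ consist of its instances with values in $\{1,\dots,T\}$.

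**Policies:** As in [13], one relation is the primary private relation. Two instances are *neighbors* if one is obtained from the other by deleting a row of that relation and all rows that transitively refer to it. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$$
for all neighbors in $\mathcal C_T$ and all events $O$. The case $\delta=0$ is pure privacy. Throughout, $0<\epsilon\le1$.

**Definition 3.1 (Prepared Statement).** A *prepared statement* is an integer-valued function $q(D;\theta)$, with $\theta\in\mathbb Z_{\ge0}^p$, that is unchanged by renaming keys and has two properties.

1. *Order invariance.* We have $q(\pi D;\theta')=q(D;\theta)$ whenever $\pi(x)\le\theta'_i\iff x\le\theta_i$ for all values $x$ of $D$ and all $i$.
2. *Additivity.* We have $q(D\sqcup D';\theta)=q(D;\theta)+q(D';\theta)$.

We call a parameter value a *cut*. The definition covers counting queries whose tables and nested subqueries are all connected by key joins. Their filters may compare ordered attributes with each other or with parameters, through $x\le\theta_i$ and $x>\theta_i$. They may also compare counts and unordered attributes with constants. A `BETWEEN` clause uses two cuts.

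**Error:** A mechanism outputs an estimate $\tilde q(\theta)$ for every $\theta\in\{0,\dots,T\}^p$. Its error is
$$\sup_{D\in\mathcal C_T}\ \max_\theta\ \big(\mathbb E\,|\tilde q(\theta)-q(D;\theta)|^2\big)^{1/2}.$$
Let $\mathrm{OPT}_{\epsilon,\delta}$ be the infimum of this error over $(\epsilon,\delta)$-DP mechanisms. Hidden constants depend only on $p$ and the schema.

## 4. CORNER SENSITIVITY

A *grid* on $\{0,\dots,N\}^p$ is a list $C_1,\dots,C_p$ of sets of cuts. Each set contains $0$, and any two are comparable by inclusion. The *cells* of axis $i$ are the intervals $(a,b]$ between consecutive cuts of $C_i$, together with a special *base cell*. A *box* $\beta$ chooses one cell per axis.

For a function $f(\theta)$, define $\partial_\beta f$ by applying one operation on each axis. For a cell $(a,b]$, take $f|_{\theta_i=b}-f|_{\theta_i=a}$. For the base cell, set $\theta_i=0$.

**Definition 4.1 (Corner Sensitivity).** Let
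$$\kappa(N)=\sup\Big(\sum_\beta(\partial_\beta f)^2\Big)^{1/2},\qquad f=q(D;\cdot)-q(D';\cdot).$$
The supremum is over neighbors $D,D'\in\mathcal C_N$ and over grids. The sum is over the boxes of the grid.

This is a quadratic analogue of Hardy–Krause variation. It depends only on the statement, the policy and the class $\mathcal C$.

**Example 1.** Count the households having a member with $\theta_1<\text{age}\le\theta_2$. Add a person of age $x$ between two consecutive member ages $x^-<x<x^+$. The answer changes on the rectangle $[x^-,x)\times[x,x^+)$. This rectangle may contain $\Omega(T^2)$ settings, but it has only four corners.

**Theorem 4.1.** *For every prepared statement, every policy, $T\ge2$ and $0<\delta\le\epsilon/10$,*
$$\Omega\Big(\frac{\kappa(\lfloor T/2\rfloor)}{\epsilon}\Big)\le \mathrm{OPT}_{\epsilon,\delta}\le O\Big(\frac{\kappa(T)\log^pT\sqrt{\log(1/\delta)}}{\epsilon}\Big).$$

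If $\kappa$ is bounded, it is eventually constant, because $\kappa^2$ is a nondecreasing integer. The two values of $\kappa$ in the theorem then agree for large $T$.

For the upper bound, let $L=\lfloor\log_2T\rfloor+2$. A *dyadic grid* takes each $C_i$ to be the multiples of some $2^{l_i}\le T$. There are at most $L^p$ such grids.

**Algorithm 1: Corner-Synopsis**

1. Compute the vector $\Psi(D)$ of all $\partial_\beta q(D;\cdot)$, over all boxes of all dyadic grids.
2. Add independent Gaussian noise calibrated to $\ell_2$-sensitivity $\kappa(T)L^{p/2}$.
3. To answer $\theta$, write each $(0,\theta_i]$ as a union of dyadic cells of distinct lengths and include the base cell. Sum the noisy entries for all products of these cells.

*Proof of the upper bound.* Each grid contributes at most $\kappa(T)^2$ to the squared sensitivity of $\Psi$. The Gaussian mechanism [7] is therefore private with standard deviation $O(\kappa(T)L^{p/2}\sqrt{\log(1/\delta)}/\epsilon)$. Without noise, the sum in Step 3 telescopes to $q(D;\theta)$. It has at most $L^p$ terms, which gives the bound. ∎

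Given a bound on $\kappa(T)$, the algorithm uses $O(T^p)$ evaluations of the statement.

## 5. LOWER BOUNDS

We first extract from a grid a set of corners that can be moved independently. We then turn these corners into a linear estimation problem.

### 5.1 Witnesses

**Definition 5.1 (Witness).** Let $D\supset D'$ be neighbors and let $f=q(D;\cdot)-q(D';\cdot)$. A *witness of order $j$* consists of:

- a set $\mathcal J$ of disjoint intervals $(a,b]$;
- a family $E$ of distinct $j$-element subsets of $\mathcal J$;
- for each $e\in E$, a mixed difference $a_e$ of $f$.

The difference $a_e$ is taken along $j$ axes, one for each interval of $e$. The other parameters are fixed at cuts that lie strictly inside no interval of $\mathcal J$. The *weight* of the witness is $\|a\|_2$.

**Lemma 5.1.** *For every grid, $f$ has a witness of weight $\Omega\big((\sum_\beta(\partial_\beta f)^2)^{1/2}\big)$.*

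*Proof.* Any two interval cells, from any axes, are nested or disjoint. Each is properly contained in at most $p-1$ others.

For a box $\beta$, let $e(\beta)$ be the set of its inclusion-minimal interval cells. Choose one axis carrying each of them, and expand the differences along the other axes. This writes $\partial_\beta f$ as a signed sum of at most $2^p$ differences over $e(\beta)$. Keep one of magnitude at least $2^{-p}|\partial_\beta f|$.

Every interval cell of $\beta$ contains a member of $e(\beta)$ and is determined by that member and its axis. Hence at most $(p+1)^p$ boxes give the same set $e$. For each $e$, keep the largest difference. A constant fraction of the squared norm remains.

Mark each distinct interval independently with probability $1/2$, and let $\mathcal J$ be the maximal marked intervals. These are disjoint. The members of a given $e$ are disjoint, so $e\subseteq\mathcal J$ with probability at least $2^{-p^2}$. Some outcome therefore retains a constant fraction of the squared norm.

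For a retained $e$, each fixed cut is either $0$ or an endpoint of a cell $J'$ containing some $J\in e$. An interval having that endpoint strictly inside it would properly contain $J'$, and hence $J$. Such an interval cannot belong to $\mathcal J$.

Finally, keep the size $j\in\{0,\dots,p\}$ with the largest contribution. ∎

### 5.2 Estimating a Signed Sum

The next lemma is a form of the known trace-norm bound for linear queries [9, 14]. We include a proof by a correlation argument in the style of [8].

**Lemma 5.2.** *Let $y_1,\dots,y_r\in\mathbb R^m$ with $r\ge m$, and let $\Sigma=\frac1r\sum_iy_iy_i^\top$. Let $z$ be uniform in $\{\pm1\}^r$, and let $A$ estimate $Y=\sum_iz_iy_i$. Suppose that flipping any one sign changes the law of $A$ by at most $3/4$ in total variation. Then*
$$(\mathbb E\|A-Y\|_2^2)^{1/2}\ge\tfrac1{14}\operatorname{tr}\Sigma^{1/2}.$$

*Proof.* Put $R=A-Y$, $\rho^2=\mathbb E\|R\|_2^2$ and $\tau=\operatorname{tr}\Sigma^{1/2}$. Let $P$ be the pseudoinverse of $\Sigma^{1/2}$, and let $\ell_i=y_i^\top Py_i\ge0$. Then
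$$\sum_i\ell_i=r\tau,\qquad \sum_i\langle Py_i,R\rangle^2\le r\|R\|_2^2,\qquad \mathbb E\|PY\|_2^2\le rm\le r^2.$$

The variable $B_i=\langle Py_i,R\rangle+z_i\ell_i$ is a function of $A$ and $z_{-i}$. The conditional mean $m_i=\mathbb E[z_i\mid A,z_{-i}]$ satisfies $\mathbb Em_i^2\le\mathbb E|m_i|\le3/4$. With $\eta=\sqrt3/2$, Cauchy–Schwarz gives
$$\sum_i\mathbb E[z_iB_i]\le\eta\sum_i(\mathbb EB_i^2)^{1/2}\le\eta r(\tau+\rho).$$
On the other hand,
$$\sum_i\mathbb E[z_iB_i]=r\tau+\mathbb E\langle PY,R\rangle\ge r(\tau-\rho).$$
Thus $\rho\ge\tau(1-\eta)/(1+\eta)\ge\tau/14$. ∎

### 5.3 Sliding the Values

**Lemma 5.3.** *Suppose neighbors $D\supset D'$ with at most $N$ values have a witness of order $j$. Let $M\ge2$ be a power of two with $MN\le T$, and let $0\le\delta\le\epsilon/10$. Then*
$$\mathrm{OPT}_{\epsilon,\delta}=\Omega(\|a\|_2\log^jM/\epsilon).$$
*The hard instances are unions of at most $(2\max\{M,N\})^{2p}/\epsilon$ relabeled copies of $D$ and $D'$.*

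*Proof.* Discard intervals containing no value, since their differences vanish.

**Relabeling.** Lay out the values in increasing order. Give one position to each value outside the intervals. Give an interval containing $n_J$ values $M$ consecutive slots, each of $n_J$ positions. This uses at most $T$ positions.

For $s\in\{1,\dots,M\}^{\mathcal J}$, let $\pi_s$ put the values of each $J$ in slot $s_J$. Write $f_s=q(\pi_sD;\cdot)-q(\pi_sD';\cdot)$.

Each fixed cut of the witness has an equivalent new cut that does not depend on $s$. For $J=(a,b]$, the cut after slot $m$ acts as $b$ if $s_J\le m$, and as $a$ otherwise. By order invariance, for any slot intervals $I_J$,
$$a_e\prod_{J\in e}\mathbf 1[s_J\in I_J]\tag{1}$$
is a signed sum of $2^j$ entries of $f_s$, at positions independent of $s$.

Let $h:\mathbb Z_M\to\{\pm1\}$ equal $+1$ on one half of the cycle and $-1$ on the other. Every shift of $h$ is a signed sum of at most three interval indicators. Define a vector indexed by $e\in E$ and $m\in\mathbb Z_M^e$:
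$$y(s)_{e,m}=\frac{|a_e|}{\|a\|_2M^{j/2}}\cdot a_e\prod_{J\in e}h(s_J-m_J).$$
By (1), $y(s)=\mathcal Lf_s$ for a fixed linear map $\mathcal L$. The squares of the leading fractions sum to one. So an error of at most $\alpha$ per query becomes, under $\mathcal L$, a root-mean-square Euclidean error of at most $6^j\alpha$.

**Second moments.** Draw $s$ from a $2p$-wise independent uniform family. Polynomials of degree below $2p$ over a binary field of size $Q$ provide one, where $\max\{M,N\}\le Q<2\max\{M,N\}$. The family has $r=Q^{2p}\ge(MN)^p$ members, which is at least the dimension of $y$.

Since $h$ has mean zero, $\Sigma=\mathbb E\,y(s)y(s)^\top$ is block diagonal over $e$. Each block is a multiple of the $j$-th tensor power of a circulant matrix. The normalized Fourier coefficients of $h$ have magnitude $2/(M\sin(\pi\xi/M))$ at odd frequencies $0<\xi<M$. Their sum $\Lambda$ is at least $(\ln M)/\pi$. Therefore
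$$\operatorname{tr}\Sigma^{1/2}=\sum_e\frac{a_e^2}{\|a\|_2}\Lambda^j=\|a\|_2\Lambda^j.$$

**The instance.** List the family as $s^1,\dots,s^r$ and put $g=\lfloor1/\epsilon\rfloor$. For each $i$, include $g$ copies of $\pi_{s^i}D$ if $z_i=1$, and $g$ copies of $\pi_{s^i}D'$ otherwise. By additivity, $\mathcal L$ maps the true answers to a known vector plus $\frac g2\sum_iz_iy(s^i)$.

Flipping one sign takes $g$ neighbor steps. Group privacy makes the two output laws $(1,e/10)$-indistinguishable. Their total variation distance is thus at most $1-(1-e/10)/e<3/4$. Lemma 5.2 yields $6^j\alpha\ge g\|a\|_2\Lambda^j/28$. ∎

Lemma 5.1 and Lemma 5.3 with $M=2$ prove the lower bound of Theorem 4.1.

## 6. PURE DIFFERENTIAL PRIVACY

PrivateSQL uses $\delta=0$. For the upper bounds in this setting, we use a schema in which Person refers to Household. A *household statement* is a prepared statement to which each household contributes $0$ or $1$ at each $\theta$.

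**Theorem 6.1.** *Every household statement has $\epsilon$-DP mechanisms with the following errors.*

1. *Under the Household policy, with at most $k$ members per household:* $O(\kappa(T)\log^pT\sqrt{k\log T}/\epsilon)$.
2. *Under the Person policy, on instances with $n\ge1$ households:* $O(\kappa(T)\log^pT\sqrt{\log(nT)}/\epsilon)$.

*In each case, $\kappa$ is taken under the stated policy.*

### 6.1 Calibrating Noise to Width

For a finite set $S\subset\mathbb R^m$ and a standard Gaussian vector $G$, write $\omega(S)=\mathbb E\max_{x\in S}\langle G,x\rangle$. We use the following inequality (see Vitale [20]):
$$\mathbb E\exp\max_{x\in S}\big(\langle G,x\rangle-\|x\|_2^2/2\big)\le e^{\omega(S)}.\tag{2}$$
Let $\operatorname{dist}$ be the distance in the neighbor graph on $\mathcal C_T$.

**Lemma 6.1.** *Suppose that, for all $D$ and $t$, the set*
$$S_t(D)=\{\Psi(D')-\Psi(D):\operatorname{dist}(D,D')\le t\}$$
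*is finite and has $\omega(S_t(D))\le tw$, where $w>0$. Then there is an $\epsilon$-DP estimate of $\Psi(D)$ with root-mean-square error $O(w/\epsilon)$ in every unit direction.*

*Proof.* Let $\gamma$ be the density of $N(0,\sigma^2I)$, where $\sigma=16w/\epsilon$. Output $y$ with density proportional to
$$\mu_D(y)=\sup_{D'}e^{-\epsilon\operatorname{dist}(D,D')/2}\,\gamma(y-\Psi(D')).$$
A neighbor step changes $\mu_D$ pointwise by a factor of at most $e^{\epsilon/2}$. The normalized density is therefore $\epsilon$-DP, provided that the integral is finite. Taking $D'=D$ shows that the integral is at least one.

Translate so that $\Psi(D)=0$, and put $H_t(y)=\max_{x\in S_t(D)}\gamma(y-x)$. Since $H_t$ increases with $t$,
$$\mu_D\le(1-e^{-\epsilon/2})\sum_{t\ge0}e^{-\epsilon t/2}H_t.$$
Because $0\in S_t(D)$, each $x\in S_t(D)$ has $\|x\|_2\le\sqrt{2\pi}\,tw\le3tw$. For $\|v\|_2\le1$, a shift of the Gaussian and (2) give
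$$\int e^{\langle v,y\rangle/\sigma}H_t(y)\,dy
=e^{\|v\|_2^2/2}\,\mathbb E\exp\max_{x\in S_t(D)}\Big(\frac{\langle G+v,x\rangle}\sigma-\frac{\|x\|_2^2}{2\sigma^2}\Big)
\le e^{1/2+\epsilon t/4}.$$
Summing over $t$ gives $\int e^{\langle v,y\rangle/\sigma}\mu_D(y)\,dy\le2\sqrt e$. The case $v=0$ proves finiteness. Applying the bound to $\pm v$ gives $\mathbb E\langle v,y\rangle^2\le4\sqrt e\,\sigma^2$. ∎

*Proof of Theorem 6.1.* We use Lemma 6.1 in Step 2 of Algorithm 1. Each answer is a linear functional of $\Psi$ with norm at most $L^{p/2}$, so it remains to bound $w$. Apart from its keys, a row has at most $B=T^{O(1)}$ possible contents.

Under the Household policy, one step changes $\Psi$ by one of $T^{O(k)}$ vectors, each of norm at most $\kappa L^{p/2}$. Width is subadditive over steps. Hence $w=O(\kappa L^{p/2}\sqrt{k\log T})$.

Under the Person policy, $n$ is the same for neighbors, so we apply the lemma separately for each $n$. Consider the net change $x$ caused by $r$ edits to one household. Each edit changes at most $\kappa^2L^p$ entries of $\Psi$, because the entries are integers. Every entry of $x$ has magnitude at most $2^p$, because the household contributes $0$ or $1$ both before and after the edits. Thus
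$$\|x\|_2\le\nu\sqrt r,\qquad \nu=2^p\kappa L^{p/2}.$$

For fixed $D$, there are at most $n(2B)^r$ such changes. Let $Z$ be the supremum of zero and of $\langle G,x\rangle/r$, over all $r\ge1$ and all these changes. For $u^2\ge4\ln(4nB)$,
$$\Pr[Z>\nu u]\le\sum_{r\ge1}n(2B)^re^{-ru^2/2}\le e^{-u^2/4}.$$
So $\mathbb EZ=O(\nu\sqrt{\log(nT)})$.

Any $t$ edits can be grouped by household, so their total change has inner product at most $tZ$ with $G$. We may therefore take $w=O(\nu\sqrt{\log(nT)})$. ∎

### 6.2 A Stronger Lower Bound

Call a witness *$(u,\lambda)$-regular* if every $a_e$ is nonzero and there is a set $U$ of $u$ intervals with two properties. Each $e$ contains exactly one member of $U$, and each member of $U$ lies in exactly $\lambda$ sets. The next lemma holds for any prepared statement.

**Lemma 6.2.** *Suppose neighbors $D\supset D'$ with at most $T/2$ values have a $(u,\lambda)$-regular witness, where $u$ exceeds a constant depending on $p$. Then*
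$$\mathrm{OPT}_{\epsilon,0}=\Omega(\sqrt{u|E|}/\epsilon).$$
*If $D'$ is empty, the hard instances contain $O(|E|/\epsilon)$ copies of $D$.*

*Proof.* Use the relabeling of Lemma 5.3 with $M=2$, and write $s_J\in\{\pm1\}$. By (1) and $|a_e|\ge1$, the character $\chi_e(s)=\prod_{J\in e}s_J$ is a fixed linear combination of entries of $f_s$. Its coefficients have total magnitude at most $6^p$.

We claim that the convex hull of the vectors $\chi(s)$ contains $[-\rho,\rho]^E$, where $\rho=3^{-p}/\sqrt\lambda$. The argument is that of Littlewood's mixed-norm inequality.

For $z\in\mathbb R^E$ and $J\in U$, put $g_J=\sum_{e\ni J}z_e\chi_{e\setminus\{J\}}$. Choose the signs outside $U$ uniformly, and let $s_J$ be the sign of $g_J$. Bonami's inequality [18] states that $\|g\|_4\le3^{p/2}\|g\|_2$ for a polynomial of degree at most $p$ in uniform signs. With Hölder's inequality, it gives $\mathbb E|g|\ge3^{-p}\|g\|_2$. Hence
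$$\max_s\langle z,\chi(s)\rangle\ge\sum_{J\in U}\mathbb E|g_J|\ge3^{-p}\sum_{J\in U}\Big(\sum_{e\ni J}z_e^2\Big)^{1/2}\ge\rho\|z\|_1.$$
The claim follows by comparing support functions.

Let $t=\lfloor|E|/(10\epsilon)\rfloor$, and let $D_0$ contain $t$ copies of $\pi_sD'$ for every $s$. Draw $z$ uniformly from $\{\pm1\}^E$. Then draw $s^1,\dots,s^t$ independently from a distribution with $\mathbb E\chi(s)=\rho z$. For each $i$, replace one copy of $\pi_{s^i}D'$ by $\pi_{s^i}D$.

The resulting instance is within $t$ steps of $D_0$. Its output law has relative entropy at most $\epsilon t$ from that of $D_0$. The mutual information between $z$ and the output is therefore at most $|E|/10$ nats.

A mechanism with error $\alpha$ yields an estimate of $t\rho z_e$ with root-mean-square error at most $\sqrt t+6^p\alpha$. For large $u$, we have $t\rho^2\ge9^{-p}u/20\ge400$. If also $6^p\alpha\le t\rho/20$, Chebyshev's inequality shows that each $z_e$ is recovered with probability at least $0.99$. By Fano's inequality, the mutual information then exceeds $|E|/2$, a contradiction.

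Thus $\alpha=\Omega(t\rho)=\Omega(\sqrt{u|E|}/\epsilon)$, since $|E|=u\lambda$. ∎

## 7. RANGE SUBQUERIES

Let each person have $d$ ordered attributes. The statement $Q_{d,c}$ counts households with at least $c$ members in $\prod_{i=1}^d(\theta_{2i-1},\theta_{2i}]$. Here $p=2d$, and $\mathcal C$ consists of the instances with at most $k$ members per household. Put
$$V=\begin{cases}c&\text{if }d=1\text{ and the policy is Person},\\ k^dc^{d-1}&\text{otherwise.}\end{cases}$$

**Theorem 7.1.** *Fix $d\ge1$. Let $k$ exceed a constant depending on $d$, let $1\le c<k/2$, and let $T\ge(dk)^2$.*

1. *Under either policy, for $0<\delta\le\epsilon/10$,*
$$\Omega(\sqrt V\log^{2d}T/\epsilon)\le\mathrm{OPT}_{\epsilon,\delta}\le O(\sqrt V\log^{2d}T\sqrt{\log(1/\delta)}/\epsilon).$$
*The lower bound also holds for $\delta=0$, and uses at most $(4T)^{2d}/\epsilon$ households.*

2. *Under the Household policy,*
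$$\Omega(\sqrt{kV}/\epsilon)\le\mathrm{OPT}_{\epsilon,0}\le O(\sqrt{kV}\log^{2d+1/2}T/\epsilon).$$
*The lower bound uses $O(V/\epsilon)$ households.*

3. *Under the Person policy, pure privacy permits error $O(\sqrt{V\log(nT)}\log^{2d}T/\epsilon)$ on instances with $n$ households. If $d\ge2$ and $n$ is unrestricted, then $\mathrm{OPT}_{\epsilon,0}=\Omega(\sqrt{kV}/\epsilon)$.*

The last claim shows that some dependence on $n$ is necessary in Theorem 6.1. We prove Theorem 7.1 by counting corners and constructing witnesses.

### 7.1 Counting Corners

**Lemma 7.1.** $\kappa(T)^2=O(V)$.

*Proof.* Every difference has magnitude at most $2^p$, so it suffices to count the nonzero ones. Differences on a coarser grid are sums over disjoint sets of differences on the finest grid. Breaking ties within an attribute only refines the grid. We may therefore use the finest grid and assume there are no ties.

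First consider the indicator of one household. Map each member $x$ to $(-x_1,x_1,\dots,-x_d,x_d)\in\mathbb R^p$, so that query boxes become orthants $\{y\le b\}$. A finest difference is described by an apex $b$. Each $b_i$ is either a coordinate of some member $x^i$, or is $+\infty$ for the base cell of a lower limit. The base cell of an upper limit gives an empty box and contributes nothing.

The difference compares the closed and open versions of each finite side. It can be nonzero only if every defining member $x^i$ lies in the closed orthant, and that orthant contains between $c$ and $c+p-1$ members.

Fix the prefix $(b_1,\dots,b_{p-1})$. Successive candidates for $b_p$ strictly increase the number of members in the orthant. So each prefix has at most $p$ nonzero differences.

A prefix is determined, up to $O(1)$ choices, by its set $Y$ of at most $p-1$ defining members. We count these sets by the sampling method of Clarkson and Shor [4]. Keep each member with probability $1/(c+p)$. With probability $\Omega(c^{-(p-1)})$, the orthant associated with a given $Y$ meets the sample exactly in $Y$.

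Now replace each coordinate, including those of the apex, by $(p+1)^{\text{rank}}$, as in [19]. A point lies in the orthant exactly when $\sum_iy_i/b_i<p+\frac12$. So $Y$ is cut from the sample by a halfspace.

Among $m$ points in $\mathbb R^p$, halfspaces cut off $O((1+m)^{\lfloor p/2\rfloor})$ subsets of size at most $p$ [4]. For our sample, the expectation of this bound is $O((k/c)^d)$. The number of sets $Y$ is therefore
$$O\big(c^{2d-1}(k/c)^d\big)=O(k^dc^{d-1}).$$
A neighbor step involves at most two household indicators, so this bound applies to both policies.

For $d=1$ under the Person policy, a nonzero difference must involve an interval that contains the new member and at most $c+2$ members in total. There are $O(c)$ choices for its left endpoint, with $O(1)$ nonzero differences each. ∎

### 7.2 Constructing Witnesses

**Lemma 7.2.** *Under the assumptions of Theorem 7.1, a single household gives a witness of order $2d$ with $\Omega(V)$ nonzero differences. Except when $d=1$ under the Person policy, it can be chosen regular with $u=\Omega(k)$. Under the Household policy, $D'$ is empty.*

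*Proof.* We allow negative values, since a common shift makes them positive. Every interval of the witness is $(v-1,v]$ for a stored value $v$.

**One attribute, Household policy.** Place members at $1,\dots,k$. Consider a range whose closed version has endpoints $a$ and $a+c$. The indicator is zero only when both ends are open, so the difference is $\pm1$. These $k-c$ pairs form disjoint paths and contain a matching of size at least $k/4$. The matching is a regular witness with $\lambda=1$.

**One attribute, Person policy.** Place members at $\pm1,\dots,\pm c$, and add one at $0$. On ranges containing $0$, the change is one exactly when $c-1$ old members are inside. For endpoints $-a$ and $c+1-a$, this happens only when both ends are open. The choices $1\le a\le c$ give $c$ nonzero differences.

**Several attributes.** Let $m=\lfloor(k-1)/d\rfloor$ and read attribute indices cyclically. For $1\le i\le d$ and $1\le r\le m$, create a member $P_{i,r}$. Its coordinate $i$ is $r$, its coordinate $i+1$ is $r-m-1$, and its other coordinates are zero. Store coordinate $x$ of attribute $i$ as $dx+i$, so that different attributes use different values.

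Choose $a_i\le b_i$ for each $i$. Put the upper side of attribute $i$ at $P_{i,b_i}$, and the lower side of attribute $i+1$ at $P_{i,a_i}$. The closed box contains exactly the members $P_{i,r}$ with $a_i\le r\le b_i$. It contains the origin whichever sides are opened.

Under the Household policy, delete the household and put $t=c$. Then $f=\mathbf 1[\text{count}\ge t]$. Under the Person policy, add a member at the origin and put $t=c-1$. On these boxes, $f=\mathbf 1[\text{count}=t]$, where only old members are counted.

Require the lengths $b_i-a_i+1$ to sum to $\max\{t,d\}$. There are two cases.

- If $t\ge d$, then $f=1$ only when all sides are closed. The difference is $\pm1$.
- If $t<d$, every length is one. The count is a sum of $d$ bits, each the product of two side indicators. The difference is the top multilinear coefficient of $f$, up to sign. It equals $\pm\binom{d-1}{t-1}$ under Household and $\pm\binom dt$ under Person, and is nonzero.

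For large $k$, we have $\max\{t,d\}/d\le0.51m$. There are then $\Omega(c^{d-1})$ admissible length vectors with every length at most $3m/4$. Each $a_i$ may be chosen freely from $1,\dots,\lfloor m/4\rfloor$. This gives $\Omega(k^dc^{d-1})$ distinct sets of $2d$ intervals. Grouping them by $a_1$ shows that the witness is regular with $u=\lfloor m/4\rfloor$. ∎

*Proof of Theorem 7.1.* The upper bounds follow from Lemma 7.1 and Theorems 4.1 and 6.1. The witnesses of Lemma 7.2 use at most $dk\le\sqrt T$ values. Lemma 5.3, with $M$ the largest power of two not exceeding $\sqrt T$, gives the first lower bound. Lemma 6.2 gives the other two. ∎

If household sizes are not bounded in advance, the statement can discard households larger than $k$, as the truncation operator of [13] does. The same proofs give the upper bounds for this truncated statement on all instances, with $V=k^dc^{d-1}$ under both policies.

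### 7.3 Comparison with Prior Work

**Time windows:** The closest work is that of Ghazi, Kumar, Manurangsi and Nelson [10], who count items occurring at least $c$ times in a time window. Their event-level problem corresponds to $Q_{1,c}$ under the Person policy. They obtain polylogarithmic bounds for fixed $c$ through range counting. Theorem 7.1 gives the joint dependence $\sqrt c\log^2T$ in our error measure, and covers every dimension. We know of no earlier tight bounds in household size for $d\ge2$.

**Range queries:** Algorithm 1 uses the dyadic method of [2, 6]. For orthogonal ranges on one table, the factorization norm is $\Theta(\log^dT)$ [15]. Our Fourier calculation is the familiar one behind that bound. The new step is the reduction from an arbitrary statement to many uncorrelated range problems. Chen, Bai and Peng [3] study a particular family of range-parameterized joins, namely subgraph counts. Without privacy, decomposing each color's union of orthants into boxes is a standard approach to colored range counting [12].

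**Pure privacy:** For linear queries, bounds on the gap between pure and approximate privacy in terms of universe size are known [11, 17]. The first part of Theorem 6.1 is of this kind. The second part avoids paying for the exponentially large universe of households. Its density resembles the extension construction of [1]. Lemma 6.2 combines the geometric approach of [11] with the information bound used in [5, 16].

## 8. CONCLUSIONS

Range parameters inside subqueries need not be given separate views. For the statements of Definition 3.1 with bounded corner sensitivity, one synopsis answers all settings with error polylogarithmic in the domain size. Corner sensitivity limits further improvement. For range subqueries over two or more attributes, it forces a power of the household size whose exponent grows with the number of attributes.

Several questions remain. Our general characterization has a logarithmic gap, which we close for range subqueries apart from the dependence on $\delta$. It does not cover parameters compared with counts, or joins that violate additivity. Under pure privacy, our bounds match up to logarithms for range subqueries, but we have neither a characterization for all statements nor an efficient implementation of Lemma 6.1.

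## 9. REFERENCES

[1] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[2] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 14(3), 2011.

[3] X. Chen, R. Bai, and P. Peng. Differentially private range subgraph counting. arXiv:2606.08179, 2026.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[5] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[6] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

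[9] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[10] B. Ghazi, R. Kumar, P. Manurangsi, and J. Nelson. Private counting of distinct and k-occurring items in time windows. In *ITCS*, 2023. arXiv:2211.11718.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM J. Comput.*, 38(3), 2008.

[13] I. Kotsogiannis, Y. Tao, X. He, M. Fanaeepour, A. Machanavajjhala, M. Hay, and G. Miklau. PrivateSQL: A differentially private SQL query engine. *PVLDB*, 12(11):1371–1384, 2019.

[14] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *ICDT*, 2013.

[15] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

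[16] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[17] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26(3), 2013.

[20] R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24(4):2172–2178, 1996.
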